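# A SIZE GAP FOR POLYNOMIALLY BOUNDED DEPTH-TWO SIGMOID CIRCUITS COMPUTING FUNCTIONS OF MAJORITIES

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

A sigmoid gate applies $\sigma(t)=1/(1+e^{-t})$ to an affine function of its inputs. With large weights it imitates a boolean threshold gate. With small weights it behaves like a polynomial, and this is useful even on boolean inputs. Maass, Schnitger and Sontag [MSS] showed that

$$F_n(\vec x,\vec y)=\mathit{Majority}(\vec x)\oplus \mathit{Majority}(\vec y)$$

has a $\sigma$-circuit of depth 2 with five gates, weights $O(1)$ and separation $\Omega(1/n^2)$, whereas boolean threshold circuits of depth 2 need an unbounded number of gates.

In this paper we determine how far their construction can be extended. Which functions can take the place of XOR, and how much can the separation be improved?

We write bits as $\pm1$, with $+1$ for "true". For a fixed function $h:\{\pm1\}^k\to\{\pm1\}$ let

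$$h_n(\vec x_1,\dots,\vec x_k):=h(\mathit{Majority}(\vec x_1),\dots,\mathit{Majority}(\vec x_k)),$$

where the $\vec x_i$ are disjoint blocks of $n$ bits, and a tied block has majority $+1$.

**Definition 1** *A $\sigma$-circuit of depth 2 outputs $\sigma\big(A_0(\vec x)+\sum_g c_g\,\sigma(A_g(\vec x))\big)$, where the $A_g$ are affine. Its size is its number of gates. It computes $f$ with separation $\varepsilon$ if, for some $t_C$, the output is at least $t_C+\varepsilon$ when $f=1$ and at most $t_C-\varepsilon$ when $f=-1$. It is $W$-bounded if its separation is at least $1/W$ and all its weights have absolute value at most $W$; thresholds are unrestricted. A family of circuits is polynomially bounded if one can take $W=n^{O(1)}$.*

Polynomial boundedness is the convention under which [MSS] prove their simulation theorem. For $S\subseteq\{1,\dots,k\}$ write $\chi_S(z)=\prod_{i\in S}z_i$.

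**Definition 2** *The function $h$ is a tie-broken threshold function if there are an affine function $\ell$, a set $S$ and a sign $\kappa$ such that*

$$h(z)=\begin{cases}\operatorname{sgn}\ell(z)&\text{if }\ell(z)\ne0,\\ \kappa\,\chi_S(z)&\text{if }\ell(z)=0.\end{cases}$$

Our main result is the following dichotomy for polynomially bounded $\sigma$-circuits of depth 2 and any fixed $h$.

- If $h$ is a tie-broken threshold function, then $h_n$ can be computed in constant size (Theorem 1).
- Otherwise $h_n$ requires size $\Omega(\log n/(\log\log n)^3)$ (Theorem 3).

Thus, at constant size, a single parity that breaks ties is all that sigmoid gates add to a weighted vote among the majorities. Five gates decide whether two majorities agree, but almost $\log n$ gates are needed to decide whether three agree. The gap is optimal up to the factor $(\log\log n)^3$: the function $(z_1\vee z_2)\oplus z_3$ lies on the hard side and can be handled with $O(\log n)$ gates (Theorem 2).

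For $F_n$ itself we find the tradeoff between size and separation. For $5\le W\le n$, the smallest $W$-bounded $\sigma$-circuit of depth 2 has size $\Theta((\log n/\log W)^2)$ (Theorem 4). So an inverse polynomial separation, as in [MSS], is unavoidable when size and weights are constant.

Earlier work gives lower bounds of a different kind. DasGupta and Schnitger [DS] separated constant size $\sigma$-circuits from boolean threshold circuits of any depth. Lower bounds for $\sigma$-circuits were obtained by rational approximation [SRK], from the VC dimension [K], and recently by random restrictions, by Li, Reichman, Williams and Wu [LRWW]. These bounds concern functions such as parity, selection and Andreev's function, which also need many gates in depth 3. Every $h_n$ has constant size in depth 3, and we know of no previous unbounded lower bound for $\sigma$-circuits computing a function of this form. The degree of sign-representing polynomials does not decide the question either. For the AND of two majorities this degree is unbounded [MP], in fact $\Theta(\log n)$ ([BRS], [S]), although three gates suffice.

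Our proof examines a circuit on inputs whose $k$ block sums have randomly chosen orders of magnitude. Each gate is then either saturated or close to a Taylor polynomial. Replacing sigmoid gates by Taylor polynomials after a restriction is also a key step in [LRWW]. Averaging over a logarithmic scale goes back at least to Newman [N], and comparing a polynomial with its largest terms is familiar from Wiman–Valiron theory [H] and from amoebas [P]. The additional idea here is that few gates can affect a monomial of high degree in one variable. Its coefficient therefore seldom changes appreciably when the magnitude of another variable moves.

Throughout, $n$ is sufficiently large, and constants may depend on $h$.

## 2 SIGMOID CIRCUITS FOR COMBINATIONS OF MAJORITIES

Let $u_i$ be the sum of the bits of $\vec x_i$, increased by 1 if $n$ is even. Then $u_i$ is odd, $|u_i|\le N:=n+1$, and $\mathit{Majority}(\vec x_i)=\operatorname{sgn}u_i$.

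The first lemma is the standard finite difference construction of a product. For $|S|=2$ it is the construction of [MSS].

**Lemma 1** *For every $S$ there is a linear combination $R_S$ of $2^{|S|}$ sigmoid gates, with weights $O(1)$, that has the sign of $\prod_{i\in S}u_i$ and satisfies $\Omega(N^{-|S|})\le|R_S|\le1$.*

**Proof:** Put $q=|S|$ and choose $t$ with $\sigma^{(q)}(t)\neq0$. For $\xi$ uniform in $[-1,1]^S$ we have

$$2^{-q}\sum_{z\in\{\pm1\}^S}\chi_S(z)\,\sigma\Big(t+\eta\sum_{i\in S}z_iu_i\Big)=\eta^q\prod_{i\in S}u_i\cdot E\,\sigma^{(q)}\Big(t+\eta\sum_{i\in S}\xi_iu_i\Big).$$

If $\eta$ is a small enough constant multiple of $1/N$, the expectation is within a factor 2 of $\sigma^{(q)}(t)$. Let $R_S$ be the left side multiplied by $\operatorname{sgn}\sigma^{(q)}(t)$. □

**Theorem 1** *If $h$ is a tie-broken threshold function of $k$ variables, then $h_n$ has polynomially bounded $\sigma$-circuits of depth 2 and size at most $2^k+k+1$.*

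**Proof:** Scale $\ell$ so that its nonzero values on $\{\pm1\}^k$ have absolute value at least 2. Since $\tanh t=2\sigma(2t)-1$, we may feed the output gate with

$$\ell(\tanh(nu_1),\dots,\tanh(nu_k))+\kappa R_S.$$

The first summand is $\ell(\operatorname{sgn}u)+O(e^{-2n})$. Hence the sum has sign $h_n$ and absolute value $\Omega(N^{-k})$. □

Besides threshold functions and parities, Theorem 1 covers "if $z_1$ then $z_2$ else $z_3$" (take $\ell=z_2+z_3$) and $(z_1\wedge z_2)\vee(z_3\wedge z_4)$ (take $\ell=z_1+z_2+z_3+z_4$). In both cases $z_1z_2$ breaks the ties.

Here are two functions that it does not cover. Let $\mathit{Agree}(z)=1$ if and only if $z_1=z_2=z_3$. Let $h^*(z)=z_3\max(z_1,z_2)$, which is the negation of $(z_1\vee z_2)\oplus z_3$.

**Proposition 1** *Neither $\mathit{Agree}$ nor $h^*$ is a tie-broken threshold function.*

**Proof:** Definition 2 implies $h\ell\ge0$ on the cube. Suppose that $h$ is even and nonconstant. Adding the inequalities at $z$ and $-z$ gives $h(z)\ell(0)\ge0$ for all $z$, so $\ell(0)=0$. Now $h\ell$ is odd and nonnegative, so $\ell=0$. This settles $\mathit{Agree}$, which is not of the form $\pm\chi_S$.

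For $h^*$, the same argument on the face $z_1=-1$ gives $\ell=c(1+z_1)$. Both values of $h^*$ occur on the opposite face, so $c=0$. Finally, $h^*$ is not of the form $\pm\chi_S$, because it depends on $z_2$ on just one of these faces. □

**Theorem 2** *The function $h^*_n$ has polynomially bounded $\sigma$-circuits of depth 2 and size $2\log_2n+O(1)$.*

**Proof:** Put $t=12\ln N$ and

$$U=\sum_{j=0}^{\lceil\log_2N\rceil}\Big[\sigma\big(t(2^{-j}u_1-1)+u_3/N\big)-\sigma\big(t(2^{-j}u_1-1)\big)\Big].$$

Every summand has the sign of $u_3$. We estimate its magnitude by the Mean Value Theorem and $e^{-|\xi|}/4\le\sigma'(\xi)\le e^{-|\xi|}$.

If $u_1>0$, some $j$ has $2^{-j}u_1\in(1/2,1]$, and so $|U|=\Omega(N^{-7})$. If $u_1<0$, then $|U|=O(N^{-12}\log N)$. Therefore $U+N^{-8}R_{\{2,3\}}$ has the sign of $u_3$ in the first case and the sign of $u_2u_3$ in the second. In both cases its absolute value is $\Omega(N^{-10})$. □

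## 3 ALL OTHER COMBINATIONS NEED MANY GATES

**Theorem 3** *Assume that $h$ is not a tie-broken threshold function. For $W\ge n$, every $W$-bounded $\sigma$-circuit of depth 2 that computes $h_n$ has size*

$$\Omega\left(\frac{(\log n)^2}{\log W\,(\log\log n)^3}\right).$$

In section 3.1 we make every gate a function of the block sums. In section 3.2 we approximate the circuit, near a given vector of magnitudes, by an affine function of the signs plus a polynomial. In section 3.3 we find magnitudes at which the large terms of this polynomial differ in only one exponent. In section 3.4 we deduce that the polynomial has the sign of a parity and can do no more than break ties.

Let $m$ be the largest odd integer with $m\le n^{1/4}$, and put $L=\frac13\ln m$. Thus $L=\Theta(\log n)$.

### 3.1 Reduction to the Block Sums

We use the Sunflower Lemma [ER]: among more than $q!\,(p-1)^q$ distinct sets of size $q$ there are $p$ sets whose pairwise intersections all coincide. Removing this common intersection leaves disjoint sets, called petals.

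**Lemma 2** *Let $h$ be nonconstant. Assume that $h_n$ has a $W$-bounded $\sigma$-circuit of depth 2 and size $s$, where $s$ and $\ln W$ are at most $(\ln n)^2$. Then there is a function*

$$\Psi(u)=\lambda_0(u)+\sum_{g=1}^sc_g\,\sigma(\lambda_g(u)),\qquad \lambda_g(u)=t_g+\sum_{i=1}^kw_{gi}u_i,$$

*with $|c_g|\le W^2$ and all $t_g,w_{gi}$ nonzero, such that*

$$h(\operatorname{sgn}u)\,\Psi(u)\ge1\quad\text{for all }u\in[-m,m]^k\text{ with odd integer coordinates.}\tag{1}$$

**Proof:** Subtract $\sigma^{-1}(t_C)$ from the argument of the output gate and multiply by $W$. Since $0<\sigma'\le1/4$, the result has sign $h_n$ and absolute value at least 4. Write it as $A_0+\sum_{g=1}^sc_g\sigma(A_g)$, adding a dummy gate with coefficient zero. All weights are at most $W^2$ in absolute value.

Fix a block. To each set of $m$ of its variables assign the vector of its total weights in $A_0,\dots,A_s$. Cover the range $[-mW^2,mW^2]^{s+1}$ of these vectors by cubes of side

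$$\eta=\frac1{km(1+sW^2)}.$$

This takes $\exp(O((\ln n)^4))$ cubes, while there are at least $(n/m)^m\ge m^{3m}$ sets. Some cube therefore receives more than $m^{2m}$ sets. The Sunflower Lemma yields $m$ disjoint nonempty petals of equal size, whose total weights in each $A_g$ differ by at most $\eta$.

Identify the variables of each petal with one new variable. Fix the other variables of the block so that their sum is $0$ or $-1$. The majority of the block is now the sign of the sum $u_i$ of its $m$ new variables.

Do this in every block, and give all new variables of a block the weights of its first petal. Each $A_g$ becomes an affine function of $u$ and changes by at most $km\eta$. The whole expression changes by at most 1. A small perturbation makes all $t_g,w_{gi}$ nonzero. □

Now let $h$ be as in Theorem 3. Then $h$ is nonconstant and $k\ge2$. Put $\Lambda=\ln W\ge L$ and $\delta=1/(4(k+1)^2)$. Suppose, for a contradiction, that there is a circuit of size

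$$s\le\frac{cL^2}{\Lambda(\ln L)^3},$$

where $0<c\le\delta$ will be chosen in terms of $k$. Then $s\le L$ and $\Lambda\le L^2$, so Lemma 2 applies. Set $T=\delta L/s$ and $r=\lceil8\Lambda/T\rceil$. We have

$$T\ge(\ln L)^3,\qquad s\le\frac{s\Lambda}L\le r\le\frac{9cL}{\delta(\ln L)^3}\le L.\tag{2}$$

In the rest of this proof, implied constants depend only on $k$.

### 3.2 The Circuit at a Given Scale

A *scale* is a point $y\in[L,2L]^k$. Probabilities refer to a uniformly chosen scale. We write $e^y=(e^{y_1},\dots,e^{y_k})$ and $za=(z_1a_1,\dots,z_ka_k)$. Put

$$d_{gi}(y)=-\ln(k|w_{gi}|)-y_i.$$

Call gate $g\ge1$ *soft* at $y$ if $d_{gi}(y)\ge0$ for all $i$.

Let $\pi_g$ be the Taylor polynomial of total degree $r$ of $c_g\sigma(\lambda_g(u))$ at $u=0$. In the strip $|\operatorname{Im}t|\le1$ we have $|\sigma(t)|\le1$. Cauchy's estimate thus gives $|\sigma^{(q)}(t)|/q!\le1$ for real $t$. Multinomial coefficients of order $q$ are at most $k^q$. Consequently the term of $\pi_g$ with exponent vector $\beta$, evaluated at $e^y$, has absolute value at most

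$$W^2\exp\Big(-\sum_i\beta_i\,d_{gi}(y)\Big).\tag{3}$$

For each gate consider the numbers $d_{gi}(y)$, together with the pairwise differences of

$$\ln|t_g|,\quad \ln|w_{g1}|+y_1,\quad\dots,\quad\ln|w_{gk}|+y_k.$$

Altogether these are at most $s(k+1)^2$ affine functions of $y$. We call their zero sets *walls*. A scale is *clear* if all these functions have absolute value at least $T$. Each function violates this condition with probability at most $2T/L$. Hence $y$ is clear with probability at least $1/2$.

For $y$ on no wall, define two objects.

- The polynomial $P_y(u)=\sum_{\beta\ne0}p_\beta(y)u^\beta$ is the nonconstant part of $\lambda_0+\sum_{g\text{ soft}}\pi_g$.
- The function $\ell_y(z)$ is the constant part of that sum, plus $c_g(1+\theta_g(z))/2$ for every gate $g$ that is not soft. Here $\theta_g(z)$ is the sign of the summand of largest absolute value in $t_g+\sum_iw_{gi}z_ie^{y_i}$.

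Each $\theta_g$ is a constant or $\pm z_i$, so $\ell_y$ is affine. Both $P_y$ and $\ell_y$ change only when $y$ crosses a wall.

**Lemma 3** *Let $y$ be clear, and let $a_1,\dots,a_k$ be positive odd integers with $|\ln a_i-y_i|\le1$. Then for all $z\in\{\pm1\}^k$,*

$$h(z)\,\big(\ell_y(z)+P_y(za)\big)\ge1/2.$$

**Proof:** For a soft gate all $d_{gi}(y)$ are at least $T$. Hence $|\lambda_g(za)-t_g|\le e^{1-T}\le e^{-T/2}$. Replacing its contribution by $\pi_g$ causes an error of at most $2W^2e^{-rT/2}\le2W^{-2}$.

For any other gate some $d_{gi}(y)$ is at most $-T$. The summand that defines $\theta_g$ then has absolute value at least $e^{T-1}/k$ at $za$. It exceeds each other summand by a factor of at least $e^{T-2}$. So $\lambda_g(za)$ has sign $\theta_g(z)$, and by (2) its absolute value is at least $e^{T-1}/(2k)\ge4\Lambda$. Replacing this gate by $(1+\theta_g(z))/2$ causes an error of at most $W^2e^{-4\Lambda}=W^{-2}$.

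The total error is at most $2s/W^2\le1/2$. Since $a_i\le e^{2L+1}\le m$, the claim follows from (1). □

### 3.3 The Likely Behavior of the Largest Terms

Define the *height* of the exponent vector $\beta$ as

$$H_\beta(y)=\ln|p_\beta(y)|+\beta\cdot y,$$

with $\ln0=-\infty$. Let $M(y)=\max_\beta H_\beta(y)$. We need to bound how often two terms are both close to this maximum.

**Proposition 2** *Let $\varphi$ be the maximum of finitely many affine functions on $\mathbb R$ with nonnegative slopes. Let $p\ge0$ and $D,G>0$. Consider the points at which two of these functions, with slopes $p_0\le p$ and $p_1\ge p_0+D$, are both within $G$ of $\varphi$. These points form a set of measure at most $16G(p+D)/D^2$.*

**Proof:** Put $\eta=4G/D$, and let $\varphi'$ be the right derivative. At such a point $t$,

$$\varphi(t+\eta)\ge\varphi(t)-G+p_1\eta,\qquad\varphi(t-\eta)\ge\varphi(t)-G-p_0\eta.$$

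By convexity, $\varphi'(t+\eta)\ge p_0+3D/4$ and $\varphi'(t-\eta)\le p_0+D/4$. So the nondecreasing function $\psi=\min(\varphi',p+D)$ satisfies $\psi(t+\eta)-\psi(t-\eta)\ge D/2$. The integral of this difference over all $t\in\mathbb R$ is at most $2\eta(p+D)$. □

The next lemma gains a factor $q+1$ for terms that have degree at least $q$ in a second variable.

**Lemma 4** *Fix coordinates $i\ne j$ and numbers $p,q\ge0$, $D>0$ and $1\le G\le\Lambda$. Consider the event that $M(y)\ge-\Lambda$ and that there are $\beta,\beta'$, both of height at least $M(y)-G$, with*

$$\beta_i\ge q,\qquad\beta'_i\ge q,\qquad\beta_j\le p,\qquad\beta'_j\ge\beta_j+D.$$

*This event has probability*

$$O\left(\frac r{q+1}\cdot\frac{G(p+D)}{D^2L}\right).$$

We refer to $i$ as the *restricted* coordinate, to $j$ as the *moving* coordinate, and to $D$ as the *slope difference*.

**Proof:** We may assume $q\le r$, since otherwise the event is empty. Call gate $g$ *near* if $q=0$ or $0\le d_{gi}(y)\le6\Lambda/q$. This property depends only on $y_i$. There are at most $s$ near gates, and for $q>0$ their expected number is at most $6s\Lambda/(qL)$. By (2), the number $\nu$ of near gates satisfies

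$$E(1+\nu)=O\big(r/(q+1)\big).$$

Obtain $\widetilde P_y$ from $P_y$ by deleting the monomials with $\beta_i<q$ and the contributions of all gates that are not near. By (3), the value at $e^y$ of each remaining term changes by at most $sW^2e^{-6\Lambda}\le W^{-3}$.

If the event occurs, then $e^{M(y)-G}\ge W^{-2}$. So at $e^y$ the terms $\beta$ and $\beta'$ of $\widetilde P_y$ have absolute value at least $e^{M(y)-G}/2$, and no term of $\widetilde P_y$ exceeds $2e^{M(y)}$ in absolute value. Their heights in $\widetilde P_y$ are therefore within $3G$ of its maximal height.

Now fix all coordinates except $y_j$. The set of near gates is fixed, and each of them ceases to be soft at most once as $y_j$ increases. Hence the range of $y_j$ splits into at most $1+\nu$ intervals on which $\widetilde P_y$ does not change. On each interval the heights are affine in $y_j$, with the exponents of $u_j$ as slopes. By Proposition 2, the event occupies measure at most $48G(p+D)/D^2$ in each interval. Divide by $L$ and average over the other coordinates. □

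Suppose that $M(y)\ge-\Lambda$. Let $\alpha$ have maximal height. Let $\alpha_i$ be a largest entry of $\alpha$, and let $\alpha_j$ be a largest entry with $j\ne i$. Ties are resolved by any fixed rule. Choose powers of two $K,J\ge1$ with

$$K\le\alpha_i<2K,\qquad J\le\alpha_j+1<2J,$$

and put

$$D=2K/J,\qquad G=(k+10)\,D\ln L.$$

Since $J\le2K\le2r$, the number $D$ is an integer between 1 and $2r$. By (2) we have $1\le G\le\Lambda$. Call $\beta$ a *leader* if $H_\beta(y)\ge M(y)-G$.

**Lemma 5** *If $c$ is small enough, there is a clear scale $y$ at which either $M(y)<-\Lambda$ or both of the following hold.*

*a. Every leader $\beta$ satisfies $\beta_l=\alpha_l$ for all $l\ne i$, and $|\beta_i-\alpha_i|<D$.*

*b. For every $z\in\{\pm1\}^k$, either $|\ell_y(z)|<e^{M(y)-G}$ or $|\ell_y(z)|>e^{M(y)+G}$.*

**Proof:** Fix values of $i,j,K,J$, and thus of $D$ and $G$. We bound the probability that $M(y)\ge-\Lambda$, that these values occur, and that a. or b. fails. There are four cases. In the first three we apply Lemma 4 to the pair $\alpha,\beta$, ordered by their exponents in the moving coordinate.

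**Case 1:** Some leader has $\beta_i<K/2$.

Let $i$ be the moving coordinate, with $p=K/2$ and slope difference $K/2$, and take $q=0$. The probability is $O(rG/(KL))$.

**Case 2:** Some leader has $\beta_i\ge K/2$ and $\beta_l\ne\alpha_l$ for some $l\ne i$.

Let $i$ be the restricted coordinate, with $q=K/2$. Let $l$ be the moving coordinate, with slope difference 1. Since $\alpha_l<2J$, we may take $p=2J$. The probability is $O(rGJ/(KL))$.

**Case 3:** Some leader agrees with $\alpha$ outside coordinate $i$ and has $|\beta_i-\alpha_i|\ge D$.

Let $j$ be the restricted coordinate, with $q=J-1$. Let $i$ be the moving coordinate, with $p=2K$ and slope difference $D$. The probability is $O(rGK/(JD^2L))$.

**Case 4:** For some $z$, the number $\ln|\ell_y(z)|$ is within $G$ of $M(y)$.

The walls cut almost every line in direction $i$ into $O(s)$ intervals, on each of which $P_y$ and $\ell_y$ are fixed. On each interval apply Proposition 2 to the heights together with the constant function $\ln|\ell_y(z)|$, taking $p=0$ and slope difference $K$. The probability is $O(sG/(KL))$.

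Since $DJ=2K$ and $s\le r$, each of the four bounds is $O(r\ln L/L)$. There are $O((\ln L)^2)$ choices of $i,j,K,J$. By (2), the total is $O(r(\ln L)^3/L)=O(c)$. For small $c$ this is less than $1/2$, whereas a scale is clear with probability at least $1/2$. □

### 3.4 Recovering a Threshold Function and a Parity

Fix a scale $y$ from Lemma 5 and write $M=M(y)$. We use only vectors $a$ of odd integers for which

$$v_l:=a_le^{-y_l}\in[1,1+1/r]\qquad(l=1,\dots,k).$$

Such vectors exist, because consecutive candidates for $v_l$ are at most $2e^{-L}$ apart. Lemma 3 applies to all of them.

The polynomial $P_y$ has total degree at most $r$ and at most $(r+1)^k$ terms. Passing from $e^y$ to $za$ increases the absolute value of a term by a factor of at most $e$. Hence, for any number $H$,

$$\text{the terms of height at most }H\text{ have total absolute value at most }L^{k+1}e^H\text{ at }za.\tag{4}$$

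If $M<-\Lambda$, this gives $|P_y(za)|<1/2$. Lemma 3 then shows $h\ell_y>0$ on the cube. So $h$ is a threshold function, contrary to our assumption. We may therefore assume a. and b.

By a., the leaders together contribute

$$\prod_{l=1}^k(z_lv_l)^{\mu_l}\cdot f(z_iv_i)\tag{5}$$

to $P_y(za)$. Here the $\mu_l$ are nonnegative integers, and $f$ is a real polynomial of degree at most $2D\le4r$ that has a coefficient of absolute value $e^M$. Neither $\mu$ nor $f$ depends on $z$ or $a$.

We choose $a_i$ so that both $f(v_i)$ and $f(-v_i)$ are large. Remove from $[1,1+1/r]$ all points within $L^{-3}$ of the modulus of a complex root of $f$. What remains contains an interval of length at least

$$\frac{1/r-8rL^{-3}}{4r+1}\ge L^{-3}>2e^{-L}.$$

So it contains a candidate for $v_i$, which we select. Treating $|\zeta|\le4$ and $|\zeta|>4$ separately, we get for every root $\zeta$

$$|\pm v_i-\zeta|\ge\big|v_i-|\zeta|\big|\ge(1+|\zeta|)L^{-4}.$$

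In absolute value, every coefficient of $f$ is at most the leading coefficient times $\prod_\zeta(1+|\zeta|)$. It follows that

$$|f(\pm v_i)|\ge e^ML^{-8D}.$$

The monomial in (5) has absolute value at least 1. By (4), the terms that are not leaders contribute at most $L^{k+1}e^{M-G}\le e^ML^{-9D}$. Thus $P_y(za)$ has the sign of (5), and

$$e^{M-G}<\tfrac12e^ML^{-8D}\le|P_y(za)|\le L^{k+1}e^M<e^{M+G}.\tag{6}$$

The sign of $f(z_iv_i)$ is a constant or $\pm z_i$. Hence the sign of (5) equals $\kappa\chi_S(z)$ for some fixed $\kappa$ and $S$.

Let $Z=\{z:|\ell_y(z)|<e^{M-G}\}$. Lemma 3, property b. and (6) give

$$h=\kappa\chi_S\ \text{ on }Z,\qquad h=\operatorname{sgn}\ell_y\ \text{ outside }Z.$$

It remains to make $\ell_y$ vanish on $Z$. Restriction to $Z$ is a linear map on the space of affine functions, and it has a linear right inverse on its image. There are only finitely many sets $Z$. So there is a constant $C$, depending only on $k$, such that $\ell_y$ agrees on $Z$ with an affine function $\ell'$ that is bounded by $Ce^{M-G}$ on the whole cube.

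Then $\ell_y-\ell'$ vanishes on $Z$. Outside $Z$ it has the sign of $\ell_y$, because $|\ell_y|>e^{M+G}$ there. So $h$ is a tie-broken threshold function. This contradiction proves Theorem 3. □

**Corollary 1** *For fixed $h$, the functions $h_n$ have polynomially bounded $\sigma$-circuits of depth 2 and constant size if and only if $h$ is a tie-broken threshold function. For every other $h$, such circuits need size $\Omega(\log n/(\log\log n)^3)$. For the function $h^*$, which is not a tie-broken threshold function, size $O(\log n)$ suffices.*

**Proof:** Combine Theorems 1, 2 and 3 with Proposition 1. □

**Remark 1** Some condition on the separation is necessary. For an arbitrary $h$ consider

$$\sum_{z\in\{\pm1\}^k}h(z)\,\sigma\big((k+1)(z\cdot u-kN)\big).$$

For $t\le0$ we have $e^t/2\le\sigma(t)\le e^t$. So the summand with $z=\operatorname{sgn}u$ is at least twice as large in absolute value as all others together. This gives a circuit of size $2^k+1$ with weights $O(1)$ and separation $2^{-O(n)}$. □

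It is shown in [MSS] that all nondecreasing Lipschitz gate functions that converge polynomially fast to 0 and 1 are equivalent for polynomially bounded circuits of polynomial size and fixed depth. At constant size this fails even among differentiable gate functions.

**Corollary 2** *There is a continuously differentiable nondecreasing function $\gamma$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, such that $\mathit{Agree}_n$ has polynomially bounded $\gamma$-circuits of depth 2 and size 9. Polynomially bounded $\sigma$-circuits of depth 2 for $\mathit{Agree}_n$ have size $\Omega(\log n/(\log\log n)^3)$.*

**Proof:** Let $\gamma(t)=2t^2$ on $[0,1/2]$ and $\gamma(t)=1-2(1-t)^2$ on $[1/2,1]$. For odd $v$ with $|v|\le3N$,

$$\max(v,0)=8N^2\Big[\gamma\Big(\frac{v+1}{8N}\Big)-\gamma\Big(\frac{v-1}{8N}\Big)\Big].$$

So eight gates provide $V=\sum_{i=1}^3\max(u_i,0)-\max(u_1+u_2+u_3,0)$. This number is 0 if the three signs agree, and at least 1 otherwise. The output gate computes $\gamma(1-V)$. The lower bound follows from Theorem 3 and Proposition 1. □

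## 4 SIZE VERSUS SEPARATION FOR THE XOR OF MAJORITIES

**Theorem 4** *For $5\le W\le n$, the smallest $W$-bounded $\sigma$-circuit of depth 2 that computes $F_n$ has size $\Theta\big((\log n/\log W)^2\big)$.*

For the lower bound we measure the set of scales at which one gate can contribute to the XOR. Put

$$\Delta(t,A,B)=\sum_{z\in\{\pm1\}^2}z_1z_2\,\sigma(t+z_1A+z_2B).$$

**Lemma 6** *For $\rho\ge1$, the set of $(A,B)\in(0,\infty)^2$ with $|\Delta(t,A,B)|>e^{-\rho}$ has measure $O(\rho^2)$ with respect to $dA\,dB/(AB)$, uniformly in $t$.*

**Proof:** By symmetry assume $t\ge0$ and $A\ge B$. The number $\Delta$ is the difference of the increments of $\sigma$ over the intervals of radius $B$ around $t+A$ and $t-A$. Both increments lie in $[0,B/2]$. Both are at most $e^{-\rho}$ if $|A-t|>B+\rho$. Thus our set satisfies

$$B\ge e^{-\rho}\quad\text{and}\quad|A-t|\le B+\rho.$$

We distinguish three ranges of $B$.

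- If $B\le\rho$, then $\ln B\in[-\rho,\ln\rho]$, and $\ln A$ is confined to an interval of length at most $\ln(1+4\rho e^\rho)$. This contributes $O(\rho^2)$.
- If $\rho<B<t/4$, then $|A-t|\le2B$, which confines $\ln A$ to an interval of length at most $8B/t$. This contributes at most 2.
- If $B\ge\max(\rho,t/4)$, then $B\le A\le B+t+\rho$, which confines $\ln A$ to an interval of length at most $(t+\rho)/B$. This contributes at most 5. □

**Proof of Theorem 4:** We begin with the lower bound. Let the circuit have size $s$. We may assume $W\le e^{L/4}$ and $s\le L^2$, since otherwise the bound is immediate. Take $\Psi$ from Lemma 2, with $h(z)=-z_1z_2$. Write $\Delta_g(a)=\sum_zz_1z_2\,\sigma(\lambda_g(za))$.

Let $a=e^y$ for a random scale $y$, and let $\tilde a_i$ be an odd integer nearest to $a_i$. Add the inequalities (1) at the four points $z\tilde a$. The affine part $\lambda_0$ cancels, and we obtain $\sum_gW^2|\Delta_g(\tilde a)|\ge4$. In particular,

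$$\sum_g\min\big(1,W^2|\Delta_g(\tilde a)|\big)\ge1.\tag{7}$$

Next we remove the rounding. If a fixed real $\tau$ lies between $\lambda_g(za)$ and $\lambda_g(z\tilde a)$, then $|\lambda_g(za)-\tau|\le|w_{g1}|+|w_{g2}|$. Given the other coordinate, this confines the coordinate $a_i$ with the larger $|w_{gi}|$ to an interval of length at most 4. The density of $a_i$ is at most $e^{-L}$, so the probability is at most $4e^{-L}$. Integration against $\sigma'(\tau)\,d\tau$ and summation over $z$ give

$$E\,|\Delta_g(a)-\Delta_g(\tilde a)|\le16e^{-L}.$$

Since $16sW^2e^{-L}\le1/2$, taking expectations in (7) yields

$$\sum_gE\min\big(1,W^2|\Delta_g(a)|\big)\ge1/2.$$

By Lemma 6, applied with $A=|w_{g1}|a_1$ and $B=|w_{g2}|a_2$, each summand is

$$\int_0^1\Pr\big[\,|\Delta_g(a)|>v/W^2\,\big]\,dv=O\Big(L^{-2}\int_0^1\ln^2(W^2/v)\,dv\Big)=O\Big(\frac{(\ln W)^2}{L^2}\Big).$$

Hence $s=\Omega((L/\ln W)^2)$.

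For the upper bound define

$$\Phi(a,b)=\tanh(1-a+b)+\tanh(1+a-b)+\tanh(a+b-1)-\tanh(a+b+1).$$

The addition formulas give

$$\tanh x+\tanh y+\tanh z-\tanh(x+y+z)=\frac{\sinh(x+y)\sinh(y+z)\sinh(z+x)}{\cosh x\cosh y\cosh z\cosh(x+y+z)}.$$

So $\Phi(a,b)$ equals $\sinh(2a)\sinh(2b)$ times a positive continuous function. It has the sign of $ab$ everywhere, and $|\Phi(a,b)|=\Omega(|ab|)$ on $[-1,1]^2$.

Put $Q=\sqrt W$, let $u_1,u_2$ be as in section 2, and consider

$$-\frac W2\sum_{i,j=0}^{\lceil\log_QN\rceil}\Phi(Q^{-i}u_1,Q^{-j}u_2).$$

All summands have the sign of $u_1u_2$. In one of them both arguments have absolute value in $(1/Q,1]$. So the expression has sign $F_n$ and absolute value $\Omega(1)$.

Up to an additive constant, it is a combination of $O((\log n/\log W)^2)$ sigmoid gates, with coefficients $\pm W$ and input weights of absolute value at most 2. A constant number of copies raises its absolute value to at least 1. The output gate then has separation at least $\sigma(1)-1/2>1/5\ge1/W$. □

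**Corollary 3** *For every sufficiently large fixed $s$, the best separation with which a $\sigma$-circuit of depth 2, size at most $s$ and weights in $[-2,2]$ computes $F_n$ is $n^{-\Theta(1/\sqrt s)}$ as $n\to\infty$. The implied constants are absolute.*

**Proof:** For a small absolute constant $c>0$, separation $n^{-c/\sqrt s}$ would contradict Theorem 4 with $W=n^{c/\sqrt s}$. Conversely, use the construction above with $W=n^{C/\sqrt s}$ for a large absolute constant $C$, and divide the argument of the output gate by $W$. The size is at most $s$, the weights lie in $[-2,2]$, and the separation is $\Omega(1/W)$. □
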